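# On the size of approximate formulations for multicommodity flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aggregating commodities by source gives linear programs with $O(k^*m)$ inequalities for multicommodity flow problems, where $m$ is the number of edges and $k^*$ is the vertex cover number of the demand graph. We ask whether a much smaller linear program exists if it only has to be correct up to a factor $\alpha$. The program may depend on the supply and demand graphs, but it must work for all capacities.

We show that in the worst case no finite $\alpha$ helps. For all $k\le m$ there is an instance with at most $m$ edges and $k$ pairs for which every approximate formulation of maximum multicommodity flow, and every multicut relaxation with finite integrality gap, has $k\,m^{1-o(1)}$ inequalities. For $k$ disjoint pairs in the complete graph on $n$ nodes the bound is $\Omega(kn^2/\log^6 n)$.

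For concurrent flows in the complete graph, with both capacities and demands as variables, we show a bound of $\Omega(k^*n^2/\log^6 n)$ for every demand graph.

## 1 Introduction

Günlük [8] bounds min-cut max-flow ratios by means of formulations that use few commodities. We study how far any linear program can improve on the size of these formulations, even at the price of a much worse ratio. We first recall the formulations, then define approximate formulations and state our bounds. Earlier work is discussed in Section 1.3.

Throughout, $G=(V,E)$ is an undirected graph with $n$ nodes, none of them isolated, and $m$ edges. The edges of the *demand graph* $H$ are the origin-destination pairs.

### 1.1 Aggregated formulations

A *demand path* is a path of $G$ joining the two nodes of a pair. A *multicut* is an edge set that meets every demand path. For capacities $c\in R^E_+$, let $flow(c)$ be the maximum total flow between the pairs and let $cut(c)$ be the minimum capacity of a multicut.

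Let $k^*$ be the vertex cover number of $H$. With one commodity for each node of a minimum cover, the maximum multicommodity flow problem and the concurrent flow problem can both be written with $O(k^*m)$ inequalities. The dual of the first is a multicut relaxation of the same size, with integrality gap logarithmic in $k^*$ [7, 8]. For the first problem, the number of commodities can be reduced further to $k^{**}$, the least number of complete bipartite subgraphs that cover $H$ [8].

These programs can be quadratic in the length of the input. Since rounding the multicut relaxation loses a logarithmic factor anyway, one might hope to lose a little more and obtain a program of nearly linear size.

### 1.2 Approximate formulations

A *description* of a set $Q\subseteq R^p_+$ is a system of linear equations and inequalities, with any number of extra variables, whose solution set projects onto $Q$. The coefficients are arbitrary real numbers. Its *size* is the number of inequalities, among which we always include the $p$ sign constraints.

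Fix $G$, $H$ and $1\le\alpha<\infty$.

* An *$\alpha$-flow formulation* describes a set $Q\subseteq R^E_+$ such that
$$flow(c)\ge 1\ \Rightarrow\ c\in Q\ \Rightarrow\ flow(c)\ge 1/\alpha .$$
* An *$\alpha$-multicut relaxation* describes a set $Q\subseteq R^E_+$ that contains the incidence vector of every multicut and satisfies $\min_{w\in Q}c\cdot w\ge cut(c)/\alpha$ for all $c\ge0$.
* An *$\alpha$-concurrent formulation* describes a set $Q$ of pairs $(c,d)$ of capacity and demand vectors such that
$$d\text{ can be routed in }c\ \Rightarrow\ (c,d)\in Q\ \Rightarrow\ d/\alpha\text{ can be routed in }c .$$

Our main result (Theorem 8) is that for all $k\le m$ there is an instance with at most $m$ edges, maximum degree at most three and at most $k$ pairs, for which every $\alpha$-flow formulation and every $\alpha$-multicut relaxation has size

$$s\ \ge\ \frac{k\,m}{2^{O((\log m)^{2/3})}} . \tag{1}$$

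If $G$ is complete and $H$ consists of $k$ disjoint pairs, so that $k=k^*=k^{**}$, the bound becomes (Theorem 7)

$$s\ =\ \Omega\big(k\,m/\log^6 n\big). \tag{2}$$

For $\alpha$-concurrent formulations on the complete graph, (2) holds for *every* demand graph, with $k^*$ in place of $k$ (Theorem 9). In this setting the vertex cover number determines the size of the smallest formulation up to a polylogarithmic factor.

None of these bounds depends on $\alpha$. On the instances in question, a linear program that only distinguishes zero flow from positive flow must be nearly as large as one that computes the flow exactly. A graph search makes the same distinction in linear time.

### 1.3 Related work

Yannakakis [18] related the size of formulations to nonnegative rank, and Braun, Fiorini, Pokutta and Steurer [2] extended this relation to approximations. Their work and that of Chan, Lee, Raghavendra and Steurer [3] give superpolynomial bounds for programs that beat a certain ratio. Our question concerns the opposite range, where a polynomial formulation already achieves the ratio.

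Among polynomial lower bounds, the closest results concern the spanning tree polytope. Pokutta [13] treats its symmetric formulations, including approximate ones, and the recent paper [19] proves a near-cubic bound for all its exact formulations. We know of no earlier bound for multicommodity flows, beyond the dimension, that holds for large $\alpha$.

A formulation with an arbitrary finite ratio is in effect a monotone linear program, in the sense of Oliveira and Pudlák [12], for the Boolean function "some pair is connected". Hrubeš [9] related such programs to the nonnegative rank of a matrix from whose entries an arbitrarily small constant has been subtracted, and raised the problem of bounding that rank from below. Theorem 6 is a polynomial bound of this kind. Its simplest case uses the test inputs from the monotone circuit bounds for triangles of Razborov [15] and Alon and Boppana [1].

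Several of our tools are borrowed. Lemma 3 combines the sunflower argument of Erdős and Rado [5], used as in [15], with an entropy argument like that of [3]. Lemma 4 builds on sampling by Lewis weights [11], due to Talagrand [17] and Cohen and Peng [4]. Lemma 5 is a form of Sinkhorn scaling [16], and rescaling to remove a dependence on precision is reminiscent of Forster's bound on sign rank [6]. The new step is a fixed point argument that chooses the scaling together with a splitting of the factorization.

Section 2 reduces the problem to a statement about nonnegative rank, which is proved in Section 3. We apply it to maximum multicommodity flows in Section 4 and to concurrent flows in Section 5.

## 2 Formulation

### 2.1 Paths and multicuts

The *nonnegative rank* of a matrix $A$ is the least $r$ such that $A(i,j)=\sum_{\ell=1}^r g_\ell(i)h_\ell(j)$ with all $g_\ell,h_\ell\ge0$. The following is the standard argument of [18].

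**Proposition 1** *Suppose that $(G,H)$ has an $\alpha$-flow formulation or an $\alpha$-multicut relaxation of size $s$. Then the matrix with entries $|P\cap\Delta|-1/\alpha$, indexed by demand paths $P$ and multicuts $\Delta$, has nonnegative rank at most $s+1$.*

**Proof.** In the first case $Q$ contains the incidence vector of each $P$, and $c(\Delta)\ge flow(c)\ge1/\alpha$ for all $c\in Q$. In the second case $Q$ contains the incidence vector of each $\Delta$. Taking the incidence vector of $P$ as capacities shows that $w(P)\ge1/\alpha$ for all $w\in Q$.

In both cases the matrix lists the values, at points of $Q$, of affine functions that are nonnegative on $Q$. By Farkas' lemma, each such function agrees on the solution set of the description with a nonnegative combination of the constant $1$ and the $s$ slacks. Evaluating the slacks at a fixed lift of each point gives the factorization. ∎

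### 2.2 A reformulation in terms of set systems

Let $X$ be a finite set divided into three *parts* $X_1,X_2,X_3$. Let $\mathcal P$ be a family of $N\ge2$ subsets of $X$, each of which has $M$ elements and meets all three parts. Let $\Pi_1,\Pi_2,\Pi_3$ be partitions of $\mathcal P$, whose blocks we call *classes*, and put $f=|\Pi_1|+|\Pi_2|+|\Pi_3|$. We call these data a *system* if, for each $i$:

(a) distinct members of a class of $\Pi_i$ have no common element in $X_i$;

(b) two members that have a common element in each of the two parts other than $X_i$ lie in the same class of $\Pi_i$.

For $P\in\mathcal P$ and $x\in\{-1,1\}^X$, the pair $(P,x)$ is *regular* if $x$ is constant on each set $P\cap X_i$. A regular pair has *type* $0$ if the three constants agree. It has *type* $i$ if the constant on $P\cap X_i$ differs from the other two. A nonnegative matrix $A$ on $\mathcal P\times\{-1,1\}^X$ is *strict* if

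$$A>3\ \text{ on pairs of type }0,\qquad A<1\ \text{ on pairs of types }1,2,3. \tag{3}$$

An instance $(G,H)$ *carries* the system if we can assign a demand path to each $P$ and a multicut to each $x$ so that they share three edges for pairs of type $0$, and one edge for pairs of types $1,2,3$.

**Corollary 2** *If $(G,H)$ carries a system and has an $\alpha$-flow formulation or an $\alpha$-multicut relaxation of size $s$, then the system has a strict matrix of nonnegative rank at most $s+1$.*

**Proof.** Take the assigned rows and columns of the matrix in Proposition 1 and divide by $1-1/(2\alpha)$. ∎

## 3 The nonnegative rank of strict matrices

The matrix $|P\cap\Delta|$ has nonnegative rank at most $m$ and attains the values $3$ and $1$ in (3) exactly. We must therefore use strictness without any margin.

The plan is as follows. Each rank-one term can favor type $0$ only within a few classes. We subtract these portions of the terms and rescale the remainder, however small it is, so that its weight is spread evenly. If the rank is low, the subtracted portions have low dimension on most classes. They then cannot follow the random signs that determine the types, and this leads to a contradiction.

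Fix a system and put $t=\lceil2\ln N\rceil+M+5$. Probabilities refer to a uniformly random $x$ unless stated otherwise.

### 3.1 Terms that favor type 0

Let $\theta(P,x)$ be $7$ on pairs of type $0$, $-3$ on pairs of types $1,2,3$, and $0$ on pairs that are not regular. For fixed $P$ each type has probability $2^{1-M}$, so $\theta(P,\cdot)$ has mean $-2^{2-M}$.

Given $\psi:\{-1,1\}^X\to R_+$, we say that $P$ is *biased* for $\psi$ if every set $D$ with $\Pr(D)\le e^{-t}$ satisfies

$$\sum_x\psi(x)\,\theta(P,x)\ >\ 7\sum_{x\in D:\ (P,x)\text{ regular}}\psi(x). \tag{4}$$

This is an open condition on $\psi$. Put $p=4^{M+1}t$ and $K=3(Mp)^{M-1}$.

**Lemma 3** *For every $\psi$, the biased members of $\mathcal P$ can be covered by at most $K$ classes.*

**Proof.** Let $\mathcal G$ be a maximal family of biased members no two of which share a class. The classes of its members cover all biased members, so it suffices to show that $|\mathcal G|\le(Mp)^{M-1}$. Suppose not. By (b), the intersection of two members of $\mathcal G$ lies in a single part, and hence has at most $M-2$ elements.

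Write $\mathcal G_Y$ for the members of $\mathcal G$ that contain $Y$. Start with $Y=\emptyset$. As long as some element outside $Y$ lies in at least a $1/(Mp)$ fraction of $\mathcal G_Y$, add it to $Y$. While $|Y|\le M-1$ we have $|\mathcal G_Y|>(Mp)^{M-1-|Y|}\ge1$, so $Y$ lies in two members. Hence the process stops with $|Y|\le M-2$ and with $Y$ inside a single part. By the stopping rule, we can greedily choose $P^1,\dots,P^p\in\mathcal G_Y$ whose petals $P^j\setminus Y$ are pairwise disjoint.

Let $\Omega$ be the set of $x$ that are constant on $Y$, and let $y(x)$ be that constant, with $y(x)=1$ if $Y=\emptyset$. The function $\theta(P^j,\cdot)$ vanishes outside $\Omega$, so its mean on $\Omega$ is at most $-2^{2-M}$. On $\Omega$ it depends only on the block $y(x)\,x|_{P^j\setminus Y}$. For uniform $x\in\Omega$ these $p$ blocks are independent and uniform.

Let $\kappa$ be the $\lceil e^{-t}|\Omega|\rceil$-th largest value of $\psi$ on $\Omega$, counted with multiplicity. Put $D=\{x\in\Omega:\psi(x)>\kappa\}$ and $\psi'=\min(\psi,\kappa)$. Then $\Pr(D)\le e^{-t}$. We claim that some $j$ satisfies

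$$\sum_{x\in\Omega}\psi'(x)\,\theta(P^j,x)\le0 .$$

This is clear if $\kappa=0$. Otherwise, let $\nu$ be the distribution on $\Omega$ proportional to $\psi'$. Its density with respect to the uniform distribution is at most $e^t$, so its relative entropy is at most $t$. Relative entropy with respect to a product measure is superadditive, so some block $j$ has relative entropy at most $t/p$. By Pinsker's inequality,

$$E_\nu\,\theta(P^j,x)\ \le\ -2^{2-M}+10\sqrt{t/(2p)}\ <\ 0 ,$$

which proves the claim. Since $\psi=\psi'$ on $\Omega\setminus D$ and $\theta\le7$, inequality (4) fails for $P^j$ and $D$. Thus $P^j$ is not biased, a contradiction. ∎

### 3.2 Sampling within a class

For $i=1,2,3$, let $\sigma_i(P,x)$ be $1$ on pairs of type $0$, $-1$ on pairs of type $i$, and $0$ otherwise. Put $\phi(b)=|b|-6b$. This function is $7$-Lipschitz and positively homogeneous.

We use two known results.

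*Lewis weights* [11], see also [4]. For every subspace $Z\subseteq R^S$ there are weights $w_P\ge0$, $P\in S$, with $\sum_P w_P=\dim Z$ and

$$w_P^2=\max\Big\{z_P^2\ :\ z\in Z,\ \sum_{P'\in S} z_{P'}^2/w_{P'}\le1\Big\}. \tag{5}$$

The weight is zero exactly at the coordinates where $Z$ vanishes, and these are left out of all sums.

*Contraction* [10, Theorem 4.12]. Let $\epsilon_P$ be independent uniform signs and let $T$ be a bounded set of vectors. If $\chi$ is $1$-Lipschitz with $\chi(0)=0$, and $\Phi:R_+\to R_+$ is convex and increasing, then

$$E\,\Phi\Big(\tfrac12\sup_{z\in T}\Big|\sum_P\epsilon_P\chi(z_P)\Big|\Big)\ \le\ E\,\Phi\Big(\sup_{z\in T}\Big|\sum_P\epsilon_Pz_P\Big|\Big).$$

**Lemma 4** *Let $F$ be a class of $\Pi_i$ and let $Z\subseteq R^F$ be a subspace. There is a set $J\subseteq F$ with $|J|\le8000\,t\,(4t)^M\dim Z$ such that, with probability at least $1-2|F|e^{-t}$,*

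$$\sum_{P\in F\setminus J}\sigma_i(P,x)\,\phi(z_P)\ \le\ \frac12\sum_{P\in F}|\sigma_i(P,x)\,z_P|\qquad\text{for all }z\in Z. \tag{6}$$

**Proof.** Put $\tau=1/(4000t)$. For $P\in S\subseteq F$, call $P$ *heavy in $S$* if its Lewis weight for the restriction $Z|_S$ exceeds $\tau$. At most $\dim Z/\tau$ members are heavy in $S$.

Weights do not increase when $S$ grows. To see this, let $w,w'$ belong to $S\subseteq S'$, and let $\rho$ be the largest ratio $w'_P/w_P$ over $P\in S$ with $w_P>0$. If $\sum_{S'}z_P^2/w'_P\le1$, then $\sum_Sz_P^2/w_P\le\rho$. By (5) this gives $(w'_P)^2\le\rho\, w_P^2$ on $S$. Hence $\rho^2\le\rho$, that is, $\rho\le1$.

*Choice of $J$.* Let $R$ contain each element of $X$ independently with probability $1/(4t)$, and write $S(R)=\{P\in F:P\subseteq R\}$. Let $J$ consist of those $P$ that are heavy in $S(R\cup P)$ with probability more than $1/2$. Conditional on $P\subseteq R$, the set $R$ is distributed as $R\cup P$. The expected number of members heavy in $S(R)$ is therefore at least $|J|(4t)^{-M}/2$. This gives the stated bound on $|J|$.

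*Members outside $J$ are rarely heavy.* Let $S_x=\{P\in F:\sigma_i(P,x)\ne0\}$. Fix $P\in F\setminus J$, and condition on values of $x$ on $P$ for which $P\in S_x$. Let $R_x$ consist, in each part $X_j$, of the elements whose sign agrees with the sign on $P\cap X_j$. Every member of $S(R_x)$ has the same type as $P$, so $S(R_x)\subseteq S_x$.

The set $R_x$ contains $P$, and contains every other element independently with probability $1/2$. It can therefore be coupled so as to contain $2t$ independent copies of $R$. By monotonicity, $P$ is heavy in $S_x$ with probability at most $2^{-2t}\le e^{-t}$. Thus, except with probability $|F|e^{-t}$, no member of $S_x\setminus J$ is heavy in $S_x$.

*The signs.* Condition on $S_x=S$ for a set $S$ with this property. By (a), reversing $x$ on $P\cap X_i$ reverses $\sigma_i(P,x)$ and leaves $\sigma_i(P',x)$ unchanged for all other $P'\in F$. Hence the values $\epsilon_P=\sigma_i(P,x)$, $P\in S$, are independent uniform signs.

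Let $w$ be the Lewis weights of $Z|_S$. Take a basis $z^1,z^2,\dots$ of $Z|_S$ that is orthonormal for the inner product $\sum_P z_Pz'_P/w_P$, and put $\gamma(P,P')=\sum_jz^j_Pz^j_{P'}$. For $z\in Z|_S$ we have

$$z_P=\sum_{P'}\frac{\gamma(P,P')\,z_{P'}}{w_{P'}},\qquad\text{and}\qquad\sum_P\frac{\gamma(P,P')^2}{w_P}=\gamma(P',P')=w_{P'}^2,$$

where the last equality is (5). It follows that

$$\sum_{P\in S\setminus J}\epsilon_Pz_P=\sum_{P'\in S}\xi_{P'}z_{P'},\qquad\text{where}\quad\xi_{P'}=\sum_{P\in S\setminus J}\epsilon_P\,\frac{\gamma(P,P')}{w_{P'}} .$$

Since $w_P\le\tau$ on $S\setminus J$, the squares of the coefficients of each $\xi_{P'}$ sum to at most $\tau$. Consequently $E\exp(u\max_{P'}|\xi_{P'}|)\le2Ne^{u^2\tau/2}$ for all $u>0$.

Let $\Lambda$ be the supremum of $|\sum_{P\in S\setminus J}\epsilon_P\phi(z_P)|$ over $z\in Z|_S$ with $\|z\|_1\le1$. Contraction with $\chi=\phi/7$ gives $Ee^{u\Lambda/14}\le2Ne^{u^2\tau/2}$. Taking $u=1/(28\tau)$, we obtain

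$$\Pr(\Lambda>1/2)\ \le\ 2Ne^{-1/(1568\tau)}\ \le\ 2Ne^{-2t}\ \le\ e^{-t}.$$

If $\Lambda\le1/2$, then (6) holds by homogeneity. The total failure probability is at most $(|F|+1)e^{-t}$. ∎

### 3.3 Bounding the rank

Lemmas 3 and 4 allow small exceptional sets of rows and columns. We rescale so that these sets also have small weight. Let $\mathcal R$ be the set of regular pairs.

**Lemma 5** *For each positive function $W$ on $\mathcal R$ there are positive vectors $\lambda,\mu$, depending continuously on $W$, such that $\lambda_PW(P,x)\mu_x$ has the same row and column sums over $\mathcal R$ as the constant function $1$.*

**Proof.** Minimize $\sum_{\mathcal R}(We^{z}-z)$ over the linear space of functions on $\mathcal R$ of the form $z(P,x)=u_P+v_x$. The objective is strictly convex in $z$, and it is coercive locally uniformly in $W$. Its minimizer is therefore unique and continuous in $W$. Recover $(u,v)$ from $z$ by a fixed linear map and put $\lambda=e^u$, $\mu=e^v$. The optimality conditions in $u_P$ and $v_x$ are the required equalities. ∎

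**Theorem 6** *There is an absolute constant $C$ such that, for every system, the nonnegative rank $r$ of every strict matrix satisfies*

$$r+f\ \ge\ \frac{N}{2^{CM^2}(\log N)^{2M}} .$$

**Proof.** We have $t=O(M\log N)$ and $K=2^{O(M^2)}t^{M-1}$. It therefore suffices to derive a contradiction from

$$r\le N\qquad\text{and}\qquad8000\,t\,(4t)^M(f+6Kr)\le N/100. \tag{7}$$

Let $A(P,x)=\sum_{\ell=1}^rg_\ell(P)h_\ell(x)$ be a nonnegative factorization of a strict matrix.

*Splitting the terms.* Let $\mathcal D$ be the compact convex set of arrays $\omega_{\ell F}\in[0,1]$, indexed by the $r$ terms and the $f$ classes, that satisfy $\sum_F\omega_{\ell F}\le K$ for each $\ell$. Write $F_i(P)$ for the class of $P$ in $\Pi_i$. Given $\omega\in\mathcal D$, $\ell$ and $P$, put

$$a_i=\min\{1,\max\{0,\,6\omega_{\ell F_i(P)}-1\}\},$$

and define the shares $\beta_i=\beta_i(\ell,P)$ by

$$\beta_1=a_1,\qquad\beta_2=(1-a_1)a_2,\qquad\beta_3=(1-a_1)(1-a_2)a_3,\qquad\beta_0=(1-a_1)(1-a_2)(1-a_3).$$

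They are nonnegative and sum to one. Hence $A=A_0+A_1+A_2+A_3$, where

$$A_i(P,x)=\sum_\ell\beta_i(\ell,P)\,g_\ell(P)\,h_\ell(x)\ \ge\ 0 .$$

Put $B_i=1-A_i$ for $i=1,2,3$. By (3),

$$B_1+B_2+B_3<A_0\ \text{ on type }0,\qquad B_i>A_0\ \text{ on type }i. \tag{8}$$

Define $U=\sum_{i=1}^3|\sigma_iB_i|$ and $W=A_0+U$. By (8), $W$ is positive on $\mathcal R$. This is the only place where strictness is needed. It also follows from (8) that

$$W\ \le\ \theta A_0+\sum_{i=1}^3\sigma_i\,\phi(B_i)\qquad\text{on }\mathcal R. \tag{9}$$

Indeed, on type $0$ the right side is $7A_0+U-6(B_1+B_2+B_3)\ge A_0+U$. On type $i$ it is $5B_i-3A_0\ge A_0+B_i$.

*A fixed point.* Let $\lambda(\omega),\mu(\omega)$ be the scaling of $W$ given by Lemma 5. It is continuous in $\omega$. Let $\Gamma(\omega)$ be the set of all $\omega'\in\mathcal D$ such that

$$\omega'_{\ell F_1(P)}+\omega'_{\ell F_2(P)}+\omega'_{\ell F_3(P)}\ge1$$

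whenever $P$ is biased for the function $x\mapsto\mu_x(\omega)h_\ell(x)$. The set $\Gamma(\omega)$ is convex, and it is nonempty by Lemma 3. Since being biased is an open condition, $\Gamma$ has a closed graph. By Kakutani's fixed point theorem there is an $\omega\in\Gamma(\omega)$, and we fix it from now on.

If $P$ is biased for $\mu h_\ell$, then some $\omega_{\ell F_i(P)}$ is at least $1/3$, so that $a_i=1$. Therefore

$$\beta_0(\ell,P)>0\quad\Rightarrow\quad P\text{ is not biased for }\mu h_\ell. \tag{10}$$

For a function $\Psi$ on $\mathcal R$, write $\langle\Psi\rangle=|\mathcal R|^{-1}\sum_{\mathcal R}\lambda_P\mu_x\Psi(P,x)$. Each $P$ is regular with probability $2^{3-M}$. For any set $J$ of rows and any set $D$ of columns, Lemma 5 thus gives

$$\langle W\rangle=1,\qquad\langle W1_J\rangle=|J|/N,\qquad\langle W1_D\rangle\le2^{M-3}\Pr(D). \tag{11}$$

*Exceptional rows and columns.* For a class $F$ of $\Pi_i$, let $Z_F$ be spanned by the vector $(\lambda_P)_{P\in F}$ and the vectors $(\lambda_P\beta_i(\ell,P)g_\ell(P))_{P\in F}$ for $\ell=1,\dots,r$. It contains $(\lambda_PB_i(P,x))_{P\in F}$ for every $x$.

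The vector with index $\ell$ is zero unless $\omega_{\ell F}>1/6$, and for each $\ell$ this happens for at most $6K$ classes. Hence $\sum_F\dim Z_F\le f+6Kr$. Apply Lemma 4 to each $Z_F$, and let $J$ be the union of the resulting sets. By (7) and (11), $\langle W1_J\rangle\le1/100$.

For each $(\ell,P)$ with $\beta_0(\ell,P)>0$, use (10) to choose a set of probability at most $e^{-t}$ for which (4) fails with $\psi=\mu h_\ell$. Let $D$ be the union of these sets and of the sets on which (6) fails for some class. Then

$$\Pr(D)\le(rN+6N)e^{-t}\le7N^2e^{-t}.$$

By (11) and the choice of $t$, we have $\langle W1_D\rangle\le1/100$.

*The contradiction.* Multiply the reverse of (4) by $\lambda_P\beta_0(\ell,P)g_\ell(P)$ and sum over $\ell$ and $P$. This gives

$$\langle\theta A_0\rangle\ \le\ 7\langle A_01_D\rangle .$$

Next, for each $x\notin D$ and each class $F$ of each $\Pi_i$, apply (6) to $z_P=\lambda_P\mu_xB_i(P,x)$. Bound the terms not covered by (6) using $|\phi(b)|\le7|b|$. This gives

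$$\sum_{i=1}^3\langle\sigma_i\phi(B_i)\rangle\ \le\ \tfrac12\langle U\rangle+7\langle U1_D\rangle+7\langle U1_J\rangle .$$

Combining these two inequalities with (9), we obtain

$$1=\langle W\rangle\ \le\ \tfrac12\langle W\rangle+7\langle W1_D\rangle+7\langle W1_J\rangle\ \le\ 0.64,$$

a contradiction. ∎

## 4 Maximum multicommodity flows

Both of our examples come from the following construction. Let $M=3L$ and divide $X$ into layers $0,\dots,M-1$. Let $X_1,X_2,X_3$ consist of the first, middle and last $L$ layers. Suppose that each $P\in\mathcal P$ has one element in every layer, and view $P$ as a cycle through the layers in order. Put two members in the same class of $\Pi_i$ if they use the same edge between the two parts other than $X_i$.

Let $G_0$ be the union of these cycles, with each element $a$ of layer $0$ split into two nodes. The node $a'$ keeps the edges to layer $1$, and $a''$ keeps the edges to layer $M-1$. The pairs are the sets $\{a',a''\}$, so each $P$ becomes a demand path. Distinct classes correspond to distinct edges, and hence $f\le|E(G_0)|$.

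Given $x$, color the nodes as follows. The nodes $a'$ and $a''$ get colors $x_a$ and $-x_a$. Any other node $v$ gets $x_v$ if $v\in X_1\cup X_3$, and $-x_v$ if $v\in X_2$. The edges whose ends have different colors form a multicut. If $(P,x)$ is regular, then no edge of $P$ inside a part is cut, and an edge of $P$ between two parts is cut exactly when their constants agree. So three edges of $P$ are cut for type $0$, and one for each other type.

If (a) and (b) hold, the instance therefore carries the system. A description of size $s$ includes the sign constraints, so $f\le s$. By Corollary 2 and Theorem 6, every $\alpha$-flow formulation and every $\alpha$-multicut relaxation satisfies

$$2s+1\ \ge\ \frac{N}{2^{CM^2}(\log N)^{2M}} . \tag{12}$$

The same bound holds for an instance that contains $G_0$ and its pairs, provided that each coloring extends to one that separates all pairs.

### 4.1 Complete graphs

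**Theorem 7** *Let $G$ be the complete graph on $n$ nodes and let $H$ consist of $k\ge1$ disjoint pairs. For every finite $\alpha$, every $\alpha$-flow formulation and every $\alpha$-multicut relaxation has size $\Omega(kn^2/\log^6n)$, with an absolute implied constant.*

**Proof.** We may assume that $n\ge16$. Take $L=1$. Let $X_1$ index $k'=\min\{k,\lfloor n/8\rfloor\}\ge k/8$ of the pairs. At least $3n/4$ nodes lie outside these pairs. Among them choose disjoint sets $X_2,X_3$ of $\lfloor n/8\rfloor$ nodes each, such that $X_2\cup X_3$ contains at most one node of any pair. Every coloring then extends as required.

Let $\mathcal P=X_1\times X_2\times X_3$. A class consists of the triples with two given coordinates, so (a) and (b) hold. Now apply (12) with $M=3$ and $N=\Theta(kn^2)$. ∎

### 4.2 Sparse graphs

The family above has only $O(m^{3/2})$ members. To approach $m^2$ we use longer paths, whose nodes are overlapping windows of a Reed–Solomon codeword.

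**Theorem 8** *For all $1\le k\le m$ with $m\ge2$, there is an instance with at most $m$ edges, maximum degree at most three and at most $k$ disjoint pairs that has the following property. For every finite $\alpha$, every $\alpha$-flow formulation and every $\alpha$-multicut relaxation has size at least $km/2^{O((\log m)^{2/3})}$, with an absolute implied constant.*

**Proof.** We may assume that $m$ is large. Put $L=\lceil(\log m)^{1/3}\rceil$ and $M=3L$. Choose a prime $q$ with

$$\tfrac12\,(m/9L)^{1/(L+1)}\ \le\ q\ \le\ (m/9L)^{1/(L+1)} .$$

Then $q>M$ and $m\ge q^L\ge m/2^{O((\log m)^{2/3})}$.

Let $e_j$, for $j$ modulo $M$, be distinct elements of the field with $q$ elements. For a polynomial $z$ of degree less than $2L$ over this field, let $P_z$ be the set whose element in layer $j$ is

$$\big(j;\ z(e_j),z(e_{j+1}),\dots,z(e_{j+L-1})\big).$$

Two layers at cyclic distance at least $L$ use disjoint sets of evaluation points. The elements of $P_z$ in two such layers therefore determine $z$.

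By rotational symmetry it suffices to check (a) and (b) for $i=3$. A class of $\Pi_3$ fixes the elements in layers $L-1$ and $L$. Every layer of $X_3$ is at cyclic distance at least $L$ from layer $L$, which gives (a).

For (b), suppose that two members agree in layers $j$ and $j'$, where $0\le j<L\le j'<2L$. If $j'-j\ge L$, then these layers are at cyclic distance at least $L$, and the members coincide. Otherwise their polynomials agree at all of $e_j,\dots,e_{j'+L-1}$. These points include $e_{L-1},\dots,e_{2L-1}$, so the members lie in the same class.

Choose $k'=\min\{k,q^L\}\ge kq^L/m$ elements of layer $0$, and let $\mathcal P$ consist of the sets $P_z$ through them. Properties (a) and (b) pass to this subfamily, and

$$m^2\ \ge\ N=k'q^L\ \ge\ km/2^{O((\log m)^{2/3})}.$$

An edge of $G_0$ is determined by its position on the cycle and $L+1$ field elements. So $G_0$ has at most $3Lq^{L+1}\le m/3$ edges.

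Finally, replace each node by a path with one node for each incident edge. If the node belongs to a pair, let any one node of its path take over this role. The new graph has maximum degree at most three and at most $m$ edges. Giving each new path the color of the node it replaces leaves the cut edges unchanged, so (12) still holds. Its denominator is $2^{O(L^2+L\log\log m)}=2^{O((\log m)^{2/3})}$. ∎

## 5 Concurrent flows

When the demands are variables, we can set some of them to zero. The bound then extends from disjoint pairs to all demand graphs.

**Theorem 9** *Let $G$ be the complete graph on $n$ nodes and let $H$ be any demand graph with vertex cover number $k^*\ge1$. For every finite $\alpha\ge1$, the least size $s$ of an $\alpha$-concurrent formulation satisfies*

$$c_1\,\frac{k^*n^2}{\log^6n}\ \le\ s\ \le\ c_2\,k^*n^2$$

*for absolute constants $c_1,c_2>0$.*

**Proof.** The aggregated flow constraints of [8] are linear in $(c,d)$ and give the upper bound, with $\alpha=1$.

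For the lower bound, let $H'$ be a maximal matching of $H$. Its nodes form a vertex cover, so it has at least $k^*/2$ edges. Add to the formulation the equations stating that $d$ vanishes outside $H'$ and that its entries sum to $1$. Regard $d$ as a vector of extra variables. The result is an $\alpha$-flow formulation for $(G,H')$ of the same size, and Theorem 7 applies. ∎

## 6 Conclusion

We have shown that aggregated formulations have nearly optimal worst-case size among all linear formulations with a finite ratio. Three observations mark the limits of this statement.

First, Theorem 9 needs both the capacities and the demands to vary. For fixed capacities, Räcke's decomposition [14] gives $O(n)$ cut inequalities that describe the routable demands within a polylogarithmic factor. For fixed positive demands, consider the single commodity that supplies $2^j$ units at one node of the $j$-th pair and absorbs $2^j$ units at the other, for all $j$. Its net demand across a cut is nonzero exactly when the cut separates some pair. It therefore gives a finite ratio with $O(m)$ inequalities.

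Second, the bounds are specific to linear programs. Assign a unit vector $y_v$ to each node, require the two vectors of each pair to be orthogonal, and impose $w_{uv}\ge\|y_u-y_v\|^2/2$ on the edges. Every multicut is feasible, and by the Cauchy–Schwarz inequality every demand path has $w$-length at least $1/n$. This semidefinite relaxation has a finite gap and only $O(n^2)$ variables and constraints.

Third, $k^{**}$ does not determine the size of approximate multicut relaxations for every demand graph. The pairs $\{a_i,b_j\}$, $1\le i\le j\le k$, have $k^{**}=k$. Consider the $O(m)$ constraints

$$y_{a_i}\le i,\qquad y_{b_j}\ge j+1,\qquad|y_u-y_v|\le k\,w_{uv}.$$

A multicut satisfies them if each component receives the largest value $j+1$ over its nodes $b_j$, or the value $1$ if it has none. They also force every demand path to have $w$-length at least $1/k$, so the gap is finite.

It remains open which parameter of the demand graph governs the size of multicut relaxations with finite gap, and whether the loss in (1) can be made polylogarithmic.
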